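# The Memory Needed to Overcome Heterogeneity under Agent Subsampling and Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server that learns from $K$ heterogeneous agents. In each of $n$ rounds it samples every agent with probability $q$, and each sampled agent makes $T$ local gradient evaluations. Part of the resulting error comes from hearing some agents more often than others, and existing remedies keep a record for every agent. We characterize the smallest mean-square deviation that any algorithm can reach when only $M$ bits are kept between rounds. Well below an explicit threshold on $M$, plain federated SGD is optimal, including its leading constant. Above the threshold, and after a transient, we find the optimal error within absolute constants. There, memory and local updates matter only through the product $MT$. The horizon-dependent part of the threshold persists with exact gradients and unlimited agent memory, provided the agents are not told when they are sampled and the server's broadcasts are short.

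## 1. Introduction and Related Material

Learning over a network is rarely synchronous. Agents drop out, listen to only some of their neighbours, and compute locally between exchanges. The mean-square deviation (MSD) of diffusion-type recursions under these effects is studied in [1–4]. In particular, Rizk, Yuan and Sayed [1] give an MSD expression for federated learning [5] in a model where each receiver samples its neighbours at random. These results evaluate particular recursions. They do not say how much of the error is unavoidable.

With unlimited memory, the error caused by sampling heterogeneous agents can be removed. Variance-reduced methods do so by storing a vector per agent [6–9], and lighter schemes for uneven participation keep a few scalars per agent [10]. This work asks whether such bookkeeping is necessary, and what a given amount of it buys. Let $\zeta^2$ measure heterogeneity, $\sigma^2$ gradient noise, and $\nu$ strong convexity. Define

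$$
\mathrm{MSD}_0\triangleq\frac{(1-q)\zeta^2+\sigma^2/T}{\nu^2\,qKn},
\qquad
M^\star\triangleq K\max\Big\{\frac1{qn},\ \frac{\sigma^2}{\sigma^2+T\zeta^2}\Big\}. \tag{1}
$$

The first quantity is the error of federated SGD (FedSGD). We prove that when $qn\gg1$ and $M\ll M^\star$, every algorithm has worst-case error at least $(1-o(1))\mathrm{MSD}_0$. This holds although the agents are identified and $q$ is known. We also prove that for $M\le K$, after a transient, the optimal error is of order

$$
\frac{1}{\nu^2qKn}\min\Big\{\zeta^2+\frac{\sigma^2}{T},\ \frac KM\cdot\frac{\sigma^2}{T}\Big\}. \tag{2}
$$

The closest earlier results concern the random-query model of Raz and Zhan [14], in which a program with $M$ bits reads $N$ random entries of a $K$-bit string. They show that zero-error computation of the majority needs $NM$ of order $K^2$, up to logarithms. Dinur [15] extends this to bounded error. In our problem, such bounds exclude errors of order $\zeta^2/K^2$. We show that the error is as large as that of the sample mean, $\zeta^2/N$, and we treat noisy data at arbitrarily long horizons. Other limits on variance reduction hide the agents' identities [12, 13] or concern a specific recursion [11]. Memory-limited inference from independent samples is studied in [16, 17]. To our knowledge, neither the sharp constant nor the law (2) was known.

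Several ideas in the proofs are borrowed. Fisher information under bit constraints is used in [18], and Lemma 2 is related to distributed correlation estimation [19]. Lemma 3 compares inputs through an input from which one item is absent, as in the information-theoretic treatment of disjointness [20]. It also uses the pinning argument of [21, 22]. Our algorithm refines the batch-by-batch strategy for memory-bounded coupon collecting [14].

In the next section we describe the model, give the algorithms, prove two lower bounds, and combine them in Theorem 4. The third section works out the consequences for local updates and for finite sums.

## 2. Subsampled Network with Finite Memory

### 2.1. Problem Setup

The server seeks

$$
w^o\triangleq\arg\min_{w\in\mathbb R^d}J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w).
$$

We write $\sigma_T^2\triangleq\sigma^2/T$ and make the following assumptions.

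**Assumption 1 (Risk functions).** *Each $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient. Moreover,*

$$
\frac1K\sum_k\|\nabla J_k(w^o)\|^2\le\zeta^2,\qquad\|w^o\|\le D,
$$

*where $\zeta>0$ and $\nu^2D^2\ge\zeta^2+\sigma_T^2$.* ∎

**Assumption 2 (Gradient noise).** *Each gradient evaluation uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.* ∎

**Assumption 3 (Subsampling).** *In each round, each agent is sampled independently with a known probability $q$, where $1/K\le q\le1/2$.* ∎

This is the neighbour sampling rule of [1], applied at the centre of a star.

**Algorithms.** In each round, the server sees which agents are sampled. It may direct up to $T$ adaptively chosen gradient evaluations at each of them. Computation and communication within the round are unrestricted, so every local update rule is covered. Only $M\ge1$ bits survive to the next round, and the agents keep no state. The round index and a random seed, independent of the data and the sampling, are free. The estimate $\widehat w$ is computed from the final memory and the seed. We define

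$$
\mathrm{MSD}^\star(M)\triangleq\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\widehat w-w^o\|^2 .
$$

**Listening agents.** One of our lower bounds holds in a stronger model. Each agent knows its own risk exactly, has unlimited memory, and hears a server broadcast of $B$ bits per round. In each round it prepares a message of any length. The server receives the messages of the sampled agents but, as in the subsampling rule of [1], a sender is not told whether it was heard. The case $B=0$ already contains the previous model.

**Conventions.** The letter $c$ denotes a positive absolute constant that may change between occurrences. Throughout, $\epsilon\in(0,1/4]$ and logarithms are natural. In proofs we divide the risks by $\nu$, so that $\nu=1$.

The lower bounds use $J_k(w)=\frac12\|w-z_ke_1\|^2$ with a prior on the scalars $z_k$. Under a prior, the seed may be fixed. We group the rounds into $H\triangleq\lceil n/\ell\rceil$ blocks of length $\ell\triangleq\max\{1,\lfloor\epsilon/q\rfloor\}$, padding the last block with idle rounds. Either $\ell=1$ or $q\ell\le\epsilon$. If $qn\ge1/\epsilon$, then

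$$
q\ell\ge\epsilon/2,\qquad Hq\ell\le(1+\epsilon)qn,\qquad H\le3qn/\epsilon. \tag{3}
$$

### 2.2. Achievability Analysis

Both of our algorithms run

$$
w_i=\Pi[w_{i-1}-\mu_ig_i],\qquad w_0=0, \tag{4}
$$

where $\Pi$ projects onto the ball of radius $D$. We begin with a standard estimate, keeping track of its leading constant.

**Lemma 1 (Error recursion).** *Suppose that, given the past, $g_i$ has mean $\nabla J(w_{i-1})$ and variance at most $\frac{\alpha}{K}\sum_k\|\nabla J_k(w_{i-1})\|^2+\beta$, where $\alpha\le1$. For every $n'\ge1$, there are step-sizes such that*

$$
\mathbb E\|w_{n'}-w^o\|^2\le(1+c\epsilon)\frac{\alpha\zeta^2+\beta}{\nu^2n'}+D^2\exp\Big(-\frac{\epsilon^3\nu^2n'}{c\,\delta^2}\Big).
$$

*If each step is perturbed by at most $\rho$ in root mean square, the square root of this bound grows by at most $n'\rho$.*

*Proof.* Let $e_i=\mathbb E\|w_i-w^o\|^2$. By Assumption 1,

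$$
\frac1K\sum_k\|\nabla J_k(w)\|^2\le(1+\epsilon)\zeta^2+(1+1/\epsilon)\delta^2\|w-w^o\|^2 .
$$

Hence $e_i\le(1-2\mu_i+A\mu_i^2)e_{i-1}+\mu_i^2v$, where $A=(2+1/\epsilon)\delta^2$ and $v=(1+\epsilon)(\alpha\zeta^2+\beta)$. Take $\mu_i=1/t_i$ with $t_i=\lceil A/\epsilon\rceil+(i-\lceil\epsilon n'\rceil)_+$. Then

$$
e_i\le\big(1-(2-\epsilon)\mu_i\big)e_{i-1}+\mu_i^2v, \tag{5}
$$

and induction gives

$$
e_i\le\frac{v}{(1-\epsilon)t_i}+D^2\prod_{j\le i}(1-\mu_j).
$$

The first claim follows because $t_{n'}\ge(1-\epsilon)n'$ and the first $\lceil\epsilon n'\rceil$ step-sizes are at least $\epsilon^2/(c\delta^2)$. The second follows because the square root of the right side of (5) is 1-Lipschitz in $\sqrt{e_{i-1}}$. ∎

**Theorem 1 (Achievable MSD).** *Fix $\eta\in(0,1)$ and let $M_0\triangleq cd\log\big(en\delta/(\nu\eta)\big)$. The following errors are achievable, up to an additive $\eta D$ in $\sqrt{\mathrm{MSD}}$.*

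*(a) With $M_0$ bits, FedSGD attains*

$$
(1+c\epsilon)\,\mathrm{MSD}_0+D^2\exp\Big(-\frac{\epsilon^3\nu^2n}{c\,\delta^2}\Big).
$$

*(b) For every integer $1\le m\le K$ and every $\Lambda\ge K/m$, an algorithm with $9m+M_0$ bits attains*

$$
c\,\frac{(K/m)\sigma_T^2+e^{-\Lambda/2}\zeta^2}{\nu^2qKn}+cD^2\exp\Big(-\frac{\nu^2qn}{c\,\delta^2\Lambda}\Big).
$$

*Proof.* A *report* is the average of a sampled agent's $T$ gradient evaluations at the current iterate. For (a), let $g_i$ be the sum of the round's reports divided by $qK$. Lemma 1 applies with $n'=n$, $\alpha=(1-q)/(qK)$ and $\beta=\sigma_T^2/(qK)$.

For (b) we use a *roll call*. Split the agents into $G=\lceil K/m\rceil$ groups of size at most $m$. Put $R=\lceil\Lambda/G\rceil$ and $L=RG\in[\Lambda,3\Lambda]$. A *period* consists of $\lceil1/q\rceil$ rounds, so an agent is missed for a whole period with probability at most $e^{-1}$.

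One step of (4) takes $2L$ periods. At the start of each of the first $L$ periods, the server opens a *call* for every member of one group, taking the groups cyclically. Each agent thus has $R$ calls. Calls are internal records of the server. A report answers all open calls of its sender, and an unanswered call expires after $L$ periods. Every call is answered with the same probability $p\ge1-e^{-L}>1/2$.

Let $g_i$ be the sum, over answered calls, of the answering reports, divided by $RKp$. This estimate is unbiased. The fraction of an agent's calls that are answered has variance at most $p(1-p)$. Two of its calls that are $j$ cycles apart share a report with probability at most $e^{-j}$. The expected number of ordered pairs of its calls that share a report is therefore at most $3R$. Since agents are independent, Lemma 1 applies with

$$
\alpha=\frac{2e^{-L}}K,\qquad\beta=\frac{12\sigma_T^2}{RK}.
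$$

If $qn\ge4L$, there is time for $n'\ge qn/(8L)$ steps, and (b) follows from $Le^{-L}\le e^{-\Lambda/2}$ and $L/R\le2K/m$. If $qn<4L$, the output $0$ satisfies (b).

It remains to count bits. Let $\eta'=\eta^2/(cn^3)$. At a given round, the open calls of an agent are determined by the oldest one. A call that is $j$ full periods old is open with probability at most $e^{-j}$, and at most $m$ calls have that age. The law $P$ of the set $O$ of open calls therefore satisfies

$$
\sum_O\sqrt{P(O)}\le\prod_k\Big(1+\sum_{\text{calls of }k}e^{-\text{age}/2}\Big)\le e^{3m}.
$$

The sets with $P(O)<e^{-6m}\eta'^2$ have total probability at most $\eta'$. The others can be indexed with $9m+2\log_2(1/\eta')+1$ bits.

Store the iterate on an $\eta'D$-net of its ball. Store the running sum for $g_i$ on an $\eta'D$-net of the ball of radius $\delta D/\eta'$. The norms of its summands have total expectation at most $8\delta D$, so it overflows with probability at most $c\eta'$. If it overflows, or if an unindexed set $O$ occurs, skip the step. All iterates lie in the ball, so each step is perturbed by at most $cD\sqrt{n\eta'}\le\eta D/n$ in root mean square. Lemma 1 completes the proof. ∎

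### 2.3. Converse Analysis for Noisy Gradients

Let $\sigma>0$ and take $z_k=\theta+u_k$, where the $u_k$ are independent $\mathcal N(0,\zeta_1^2)$ and $\zeta_1^2=(1-\epsilon)\zeta^2$. Let the gradient noise be $\mathcal N(0,\sigma^2)$ along $e_1$. By sufficiency, sampling agent $k$ amounts to observing $z_k$ with $\mathcal N(0,\sigma_T^2)$ noise.

A server that knew the offsets $u_k$ could subtract them and extract Fisher information $1/\sigma_T^2$ about $\theta$ from each observation. The next lemma shows that a server with little memory must treat them as noise.

**Lemma 2 (Information in one block).** *Let $V$ and $V'$ be the memory at the start and end of a block, and let $p=\frac12[(1+q)^\ell-(1-q)^\ell]$. For every $\theta$, the quantity $\mathcal I\triangleq\mathbb E\big(\partial_\theta\log\mathbb P_\theta(V'\mid V,u)\big)^2$ satisfies*

$$
\sqrt{\mathcal I}\le\Big(\frac{e^{\epsilon}Kq\ell}{\sigma_T^2+(1-p)\zeta_1^2}\Big)^{1/2}+\frac{\sqrt{11M}}{\sigma_T}.
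$$

*Proof.* We have $p=q$ if $\ell=1$, and $p\le2\epsilon$ otherwise. Thus $p\le1/2$.

We generate the block in two stages. First, each agent prepares a record $y_k$. It consists of a nonempty set of rounds and one fresh observation for each of them. A given set of size $n_k$ is chosen with probability $q^{n_k}(1-q)^{\ell-n_k}2^{n_k-1}/p$. Second, the record is delivered ($S_k=1$) with probability $p_k\triangleq2^{1-n_k}p\le2^{-n_k}$. Otherwise ($S_k=0$), the agent is not sampled in this block. The delivered data have the correct law, and

$$
\mathbb E\,n_kp_k=q\ell,\qquad\mathbb E\,n_k=\frac{q\ell(1+q)^{\ell-1}}{p}\le\frac{e^\epsilon q\ell}{p}.
$$

Let $s_k=\sigma_T^{-2}\sum(\text{observation}-z_k)$, summed over the record, and let $\bar s_k=\mathbb E[s_k\mid y_k]$. Gaussian conditioning gives

$$
\mathbb E[s_k^2\mid n_k]=\frac{n_k}{\sigma_T^2},\qquad
\mathbb E[\bar s_k^2\mid n_k]=\frac{n_k}{\sigma_T^2+n_k\zeta_1^2},\qquad
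s_k-\bar s_k=\frac{\sqrt{n_k}}{\sigma_T}\,g_k .
$$

Here, given $y$, the $g_k$ are independent centred Gaussians with variances at most one.

Put $\chi_k=(S_k-p_k)/(1-p_k)$. For $\lambda\in[0,1]$, define

$$
\Phi\triangleq\sum_ks_k(1-\lambda+\lambda\chi_k)
=\underbrace{\sum_k\big[(1-\lambda)s_k+\lambda\bar s_k\chi_k\big]}_{\Phi_1}
+\underbrace{\frac{\lambda}{\sigma_T}\sum_kg_k\sqrt{n_k}\,\chi_k}_{\Phi_2}.
$$

A delivered record contributes exactly its score $s_k$ to $\Phi$. An undelivered record contributes a term with mean zero given $u$, $V$ and the delivered data. The score of a statistic is the conditional mean of the full score, so

$$
\sqrt{\mathcal I}=\big\|\mathbb E[\Phi\mid V',V,u]\big\|_2\le\|\Phi_1\|_2+\big\|\mathbb E[\Phi_2\mid V',V,u,y]\big\|_2 .
$$

The terms of $\Phi_1$ are independent and centred, and $\mathbb E[\chi_k\mid u,y]=0$. Hence

$$
\mathbb E\Phi_1^2\le e^\epsilon Kq\ell\Big[\frac{(1-\lambda)^2}{p\,\sigma_T^2}+\frac{\lambda^2}{(1-p)(\sigma_T^2+\zeta_1^2)}\Big].
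$$

The minimum of the bracket over $\lambda$ is $1/(\sigma_T^2+(1-p)\zeta_1^2)$. This gives the first term of the bound.

For the second term, fix $y$ and a value $v$ of $V$. Then $V'$ is a function of $S$, whose conditional law does not involve $u$. Let $f_k=\sqrt{n_k}\,\mathbb E[\chi_k\mid V']$ and $\Sigma_{y,v}=\mathbb E ff^{\mathsf T}$, with expectations over $S$. Conditioning reduces variance and $n_kp_k/(1-p_k)\le1$, so $\Sigma_{y,v}\preceq I$.

We use the refined Pinsker inequality [23] for Bernoulli laws:

$$
\mathrm{KL}(r\,\|\,p_k)\ge\frac{\log((1-p_k)/p_k)}{1-2p_k}\,(r-p_k)^2 .
$$

For $p_k\le1/2$, the coefficient is at least $\log(1/p_k)\ge n_k\log2$. Independence of the $S_k$ gives $\sum_kI(S_k;V')\le M\log2$. Therefore $\mathrm{Tr}\,\Sigma_{y,v}\le4M$.

These two bounds imply $\mathbb E[\exp(g^{\mathsf T}\Sigma_{y,v}g/4)\mid y]\le\exp(\mathrm{Tr}\,\Sigma_{y,v}/2)\le e^{2M}$. The memory $V$ may be correlated with $g$, but it takes at most $2^M$ values. Thus

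$$
\mathbb E(g^{\mathsf T}f)^2=\mathbb E\,g^{\mathsf T}\Sigma_{y,V}g\le\mathbb E\max_vg^{\mathsf T}\Sigma_{y,v}g\le4\log(2^Me^{2M})\le11M.
$$

Since $\mathbb E[\Phi_2\mid V',V,u,y]=\lambda g^{\mathsf T}f/\sigma_T$, the proof is complete. ∎

**Theorem 2 (Lower bound with noisy gradients).** *If $\sigma>0$, $qn\ge1/\epsilon$ and $K\ge\epsilon^{-3}$, then*

$$
\mathrm{MSD}^\star(M)\ge(1-c\epsilon)\Big[\frac1{\mathrm{MSD}_0}+\frac{c\,\nu^2qnM}{\epsilon^2\sigma_T^2}\Big]^{-1}.
$$

*Proof.* Give $\theta$ the density proportional to $\cos^2(\pi\theta/D)$ on $[-D/2,D/2]$, whose Fisher information is $4\pi^2/D^2$. Write $\bar u$ for the average of the $u_k$, so that $w^o=(\theta+\bar u)e_1$. Let $\mathcal U$ be the event that $\frac1K\sum_ku_k^2\le\zeta^2$ and $|\bar u|\le D/2$. On $\mathcal U$, Assumption 1 holds. By Chebyshev's inequality, $\mathbb P(\mathcal U)\ge1-3\epsilon$.

Fix $u$, and let $I_u(\theta)$ be the Fisher information of the sequence of memory states at block boundaries. The van Trees inequality [24] states that the mean-square error, averaged over $\theta$, is at least $1/\big(4\pi^2/D^2+\mathbb E_\theta I_u(\theta)\big)$.

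Given $u$, these states form a Markov chain, so their Fisher information is a sum over blocks. Apply Lemma 2, the bounds (3), and $1-p\ge(1-q)(1-2\epsilon)$. Together with $(a+b)^2\le(1+\epsilon)a^2+2b^2/\epsilon$, they give

$$
\mathbb E_uI_u(\theta)\le\frac{1+c\epsilon}{\mathrm{MSD}_0}+\frac{c\,qnM}{\epsilon^2\sigma_T^2}.
$$

Also $4\pi^2/D^2\le c\epsilon/\mathrm{MSD}_0$. Average the van Trees bound over $u$ conditioned on $\mathcal U$, and apply Jensen's inequality. ∎

There is no upper limit on $n$ in this theorem. However often an agent has been heard, a server with little memory gains almost nothing from having heard it before.

### 2.4. Converse Analysis for Exact Gradients

Theorem 2 becomes empty as $T\to\infty$, since noiseless data cannot be shifted infinitesimally without detection. We now flip the data of one agent instead. The two values of that agent are compared through a third experiment, in which it is never heard. The main difficulty is to show that the comparisons for different agents are nearly orthogonal.

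**Lemma 3 (Summing from overlapping samples).** *Let $x$ be uniform on $\{\pm1\}^K$, with $K\ge1/\epsilon$. Independently, let $S_{hk}$, for $h\le H$ and $k\le K$, be independent Bernoulli variables with mean $p\in[\epsilon/4,1/2]$. Suppose each $V_h$ is drawn from a law that depends only on $V_1,\dots,V_{h-1}$ and $(x_kS_{hk})_{k\le K}$. Suppose the product of their alphabet sizes is at most $e^C$, where $C\le3\epsilon^3K$. Then, for $X=\sum_kx_k$ and every function $\phi$ of $V=(V_1,\dots,V_H)$,*

$$
\mathbb E\big(X-\phi(V)\big)^2\ge(1-c\epsilon)\,\frac{K}{1+Hp/(1-p)} .
$$

*Proof.* By continuity, we may assume that all transition probabilities are positive.

*Step 1: revealing a few columns.* For $\mathcal P\subset\{1,\dots,K\}$ and distinct $j,k\notin\mathcal P$, let

$$
I_k=I(S_{\cdot k};V\mid x,S_{\cdot\mathcal P}),\qquad I_{jk}=I(S_{\cdot j};S_{\cdot k}\mid V,x,S_{\cdot\mathcal P}).
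$$

By the chain rule, adding $j$ to $\mathcal P$ increases $I_k$ by exactly $I_{jk}$. Let $\bar I_m$ be the average of $I_k$ over $|\mathcal P|=m$ and $k\notin\mathcal P$. This sequence is nondecreasing, and $\sum_{m<K}\bar I_m=I(S;V\mid x)\le C$.

For $m_0=\lceil\epsilon K\rceil\le K/2$, it follows that $\bar I_{m_0}\le2C/K$. Hence some $m<m_0$ has $\bar I_{m+1}-\bar I_m\le2C/(\epsilon K^2)$. Averaging over sets of that size, we find $\mathcal P$ with

$$
|\mathcal P|\le\epsilon K,\qquad\sum_kI_k\le4C,\qquad\sum_{j\ne k}I_{jk}\le4C/\epsilon. \tag{6}
$$

Append $(S_{hk})_{k\in\mathcal P}$ to $V_h$. From now on, $j$ and $k$ lie outside $\mathcal P$.

*Step 2: test variables.* The process is defined for every input $x\in\{0,\pm1\}^K$. For a history $v$, let $F_h$ be the probability of $v_h$ given $v_{<h}$ on input $x$. Put $Q_h=F_1\cdots F_h$ and $Q=Q_H$. A superscript $a$ means that $x_k$ is replaced by $a$. A superscript $ab$ means that $(x_j,x_k)$ is replaced by $(a,b)$.

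Given $(x,V)$, the rows of $S$ are independent, so $I_k$ and $I_{jk}$ split into sums over rows. Bayes' rule gives

$$
\mathbb P(S_{hk}=0\mid x,V)=(1-p)\frac{F_h^0}{F_h},\qquad
\mathbb P(S_{hj}=S_{hk}=0\mid x,V)=(1-p)^2\frac{F_h^{00}}{F_h}. \tag{7}
$$

Define

$$
\omega_k=\Big(1-\max_{h,\ a=\pm1}\Big|\log\frac{Q_h^0}{Q_h^a}\Big|\Big)_+,\qquad\psi_k=\omega_k\frac{Q^0}{Q},
$$

$$
\xi_{hk}=\frac{\mathbf 1\{S_{hk}=0\}}{\mathbb P(S_{hk}=0\mid x,V)}-1,\qquad Z_k=x_k\psi_k\Big(1+\sum_h\xi_{hk}\Big).
$$

The weight $\omega_k$ does not depend on $x_k$. Also $0\le\psi_k\le1$, because $(1-t)e^t\le1$. Given $(x,V)$, the $\xi_{hk}$ are centred and independent across $h$. Using $\psi_k^2\le Q^0/Q$, we obtain

$$
\mathbb EZ_k^2\le\mathbb E_x\sum_vQ^0\Big[1+\sum_h\Big(\frac{F_h}{(1-p)F_h^0}-1\Big)\Big]=1+\frac{Hp}{1-p}. \tag{8}
$$

*Step 3: correlation with the error.* The product $Q\psi_k=Q^0\omega_k$ does not depend on $x_k$. Averaging over $x_k$ therefore eliminates $\phi$ and the other coordinates of $X$:

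$$
\mathbb E[Z_k(X-\phi)]=\mathbb E_x\sum_vQ^0\omega_k .
$$

Fix the other coordinates and let $x_k=a$. Under $Q^a$, the ratio $W_h=Q_h^0/Q_h^a$ is a martingale starting at one. Let $\Delta^a=\sum_h\mathbb E_{Q^a}(F_h^0/F_h^a-1)^2$. By (7) and Pinsker's inequality, $\mathbb E_x(\Delta^++\Delta^-)\le4I_k$.

Stop $W$ when $|W_h-1|$ first exceeds $\epsilon$. The stopped martingale has variance at most $(1+\epsilon)^2\Delta^a\le2\Delta^a$. The event that it never stops thus has $Q^a$-probability at least $1-2\Delta^a/\epsilon^2$. On this event $W_H\ge1-\epsilon$, so its $Q^0$-probability is at least $1-\epsilon-2\Delta^a/\epsilon^2$.

When the event holds for both signs, $\omega_k\ge1-2\epsilon$. Hence $\mathbb E[Z_k(X-\phi)]\ge1-4\epsilon-8I_k/\epsilon^2$. By (6),

$$
\sum_k\mathbb E[Z_k(X-\phi)]\ge(1-c\epsilon)K. \tag{9}
$$

*Step 4: near orthogonality.* We claim that

$$
|\mathbb EZ_jZ_k|\le cH\,I_{jk}\qquad(j\ne k). \tag{10}
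$$

Fix the coordinates of $x$ other than $j$ and $k$. Call the four pairs $ab\in\{\pm1\}^2$ *corners*, and set

$$
\kappa_h^{ab}=\frac{F_h^{00}F_h^{ab}}{F_h^{a0}F_h^{0b}},\qquad
\gamma_h^{ab}=\big|1-(\kappa_h^{ab})^{-1/2}\big|,\qquad
\mathcal H=\sum_{ab}\sum_h\sum_{v_{\le h}}Q_{h-1}^{ab}F_h^{00}(\gamma_h^{ab})^2 .
$$

Relative entropy satisfies $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$. Apply this to the conditional law of $(S_{hj},S_{hk})$ and the product of its marginals, and keep only the cell $(0,0)$. By (7), that cell contributes $(1-p)^2F_h^{00}(\gamma_h^{ab})^2/F_h^{ab}$. Therefore $\mathbb E_x\mathcal H\le16I_{jk}$.

By (7) again, $\mathbb E[\xi_{hj}\xi_{hk}\mid x,V]=\kappa_h^{ab}-1$. Hence $\mathbb EZ_jZ_k=\frac14\mathbb E_x\sum_v\sum_{ab}ab\,t^{ab}$, where

$$
t^{ab}=Q^{ab}\psi_j\psi_k\Big(1+\sum_h(\kappa_h^{ab}-1)\Big)
=Q^{00}\,\omega_j^b\,\omega_k^a\,\frac{1+\sum_h(\kappa_h^{ab}-1)}{\prod_h\kappa_h^{ab}} . \tag{11}
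$$

Here $\omega_j^b$ is $\omega_j$ at $x_k=b$, and $\omega_k^a$ is $\omega_k$ at $x_j=a$. It suffices to show that $\sum_v\big|\sum_{ab}ab\,t^{ab}\big|\le cH\mathcal H$.

Call corner $ab$ *alive at time $h$* if, for all $g\le h$ and both signs,

$$
\big|\log(Q_g^{0b}/Q_g^{\pm,b})\big|<1\quad\text{and}\quad\big|\log(Q_g^{a0}/Q_g^{a,\pm})\big|<1 .
$$

Then $t^{ab}=0$ unless the corner is alive at time $H$. If it is alive at time $h$, both $F_h^{ab}/F_h^{0b}$ and $F_h^{ab}/F_h^{a0}$ are at most $e^2$. Since $F_h^{a0}\ge(1-p)F_h^{00}$ always holds, an alive corner satisfies

$$
\kappa_h^{ab}\le2e^2,\qquad F_h^{ab}\kappa_h^{ab}\le e^4F_h^{00}. \tag{12}
$$

Let $\gamma_h=\sum_{ab}\gamma_h^{ab}$ and $\Gamma_h=\sum_{g\le h}\gamma_g$. Call a history *regular at time $h$* if $\Gamma_h\le1/2$ and some corner is alive at time $h$. Time $0$ is regular, and regularity, once lost, does not return. At a regular time $h$, every corner has $|\kappa_g^{ab}-1|\le6\gamma_g^{ab}$ for $g\le h$, and

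$$
\Big|\log\frac{Q_h^{00}Q_h^{ab}}{Q_h^{a0}Q_h^{0b}}\Big|=\Big|\sum_{g\le h}\log\kappa_g^{ab}\Big|\le4\Gamma_h\le2. \tag{13}
$$

At such a time, all nine versions of $Q_h$ are within a constant factor of one another. Indeed, if $ab$ is alive, the five versions indexed by $(a,b)$, $(0,b)$, $(-a,b)$, $(a,0)$, $(a,-b)$ are comparable by definition. Apply (13) at the corners $(a,b)$, $(-a,b)$, $(a,-b)$, $(-a,-b)$, in that order. This adds the versions $(0,0)$, $(-a,0)$, $(0,-b)$, $(-a,-b)$.

Let $\tau$ be the first irregular time, or $H$ if there is none. When $h\le\tau$, time $h-1$ is regular, so $Q_{h-1}^{00}\le cQ_{h-1}^{ab}$ for every corner. The Cauchy–Schwarz inequality gives

$$
\mathbb E_{Q^{00}}\Gamma_\tau^2\le H\,\mathbb E_{Q^{00}}\sum_{h\le\tau}\gamma_h^2\le cH\mathcal H. \tag{14}
$$

Consider first the histories that are regular at time $H$. The fraction in (11) differs from one by at most $c\Gamma_H^2$, because its first-order terms cancel. Moreover,

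$$
\sum_{ab}ab\,\omega_j^b\omega_k^a=(\omega_j^+-\omega_j^-)(\omega_k^+-\omega_k^-).
$$

By (13), $\log(Q_h^{0b}/Q_h^{ab})$ is within $4\Gamma_H$ of $\log(Q_h^{00}/Q_h^{a0})$, which does not depend on $b$. Thus $|\omega_j^+-\omega_j^-|\le8\Gamma_H$, and likewise for $k$. Each such history contributes at most $cQ^{00}\Gamma_H^2$. By (14), their total is at most $cH\mathcal H$.

Now consider the histories that are irregular at time $H$ and in which a given corner $ab$ is alive at time $H$. The first expression in (11) gives

$$
|t^{ab}|\le2Q^{ab}+HQ^{ab}\sum_h(\kappa_h^{ab}-1)^2 .
$$

For the second term, use $(\kappa-1)^2=\kappa(1+\sqrt\kappa)^2\gamma^2$ and (12) to get $F_h^{ab}(\kappa_h^{ab}-1)^2\le cF_h^{00}(\gamma_h^{ab})^2$. After summing out $v_{>h}$, this term totals at most $cH\mathcal H$.

For the first term, the corner is alive at time $\tau$, so irregularity forces $\Gamma_\tau>1/2$. Regularity at time $\tau-1$ and (12) give

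$$
Q_\tau^{ab}\le\frac{c\,Q_\tau^{00}}{\kappa_\tau^{ab}}\le c\,Q_\tau^{00}(1+\gamma_\tau)^2\le c\,Q_\tau^{00}\Gamma_\tau^2 .
$$

Sum over the stopped histories and apply (14). This term also totals at most $cH\mathcal H$, which proves (10).

*Step 5: conclusion.* By (6), (8) and (10), and since $C/\epsilon\le12\epsilon pK$,

$$
\mathbb E\Big(\sum_kZ_k\Big)^2\le K\Big(1+\frac{Hp}{1-p}\Big)+\frac{cHC}{\epsilon}\le(1+c\epsilon)K\Big(1+\frac{Hp}{1-p}\Big).
$$

The lemma follows from (9) and the Cauchy–Schwarz inequality. ∎

**Theorem 3 (Lower bound with exact gradients).** *Consider the model with listening agents. If $qn\ge1/\epsilon$ and $qnM+nB\le\epsilon^4K$, then every algorithm has worst-case error at least*

$$
(1-c\epsilon)\,\frac{(1-q)\zeta^2}{\nu^2qKn}.
$$

*With $B=0$, the same bound holds for $\mathrm{MSD}^\star(M)$, for all $\sigma$ and $T$.*

*Proof.* Take $z_k=\zeta x_k$ with uniform signs and no gradient noise. Assumption 1 holds, and $w^o=(\zeta X/K)e_1$. Let $S_{hk}$ indicate that agent $k$ is sampled at least once in block $h$. Its mean $p=1-(1-q)^\ell$ satisfies

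$$
\epsilon/4\le p\le\min\{q\ell,1/2\},\qquad1-p\ge(1-q)(1-\epsilon).
$$

Let $V_h$ consist of the broadcasts of block $h$ and the memory at its end. An agent's message depends only on its identity, its sign, the round index, the seed and the earlier broadcasts. Given $S$, the exact sampling times are independent of $x$ and independent across blocks. Hence $V_h$ is generated as Lemma 3 requires. By (3), we may take $C=HM+nB\le3\epsilon^3K$.

The error is therefore at least $(1-c\epsilon)\zeta^2/\big(K(1+Hp/(1-p))\big)$. Finally, (3) gives $1+Hp/(1-p)\le(1+c\epsilon)qn/(1-q)$. ∎

Memory at the agents thus does not help on its own. To record which data have been counted, the agents must learn when they were heard, and the theorem shows that a total of order $K$ bits must pass through the server's memory or broadcasts.

### 2.5. Performance Analysis

We now combine the preceding results.

**Theorem 4 (Optimal MSD).** *Let Assumptions 1–3 hold, with $\mathrm{MSD}_0$ and $M^\star$ as in (1).*

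*(a) For all $M$ and $n$,*

$$
\mathrm{MSD}^\star(M)\ge\Big[1-c\Big(\frac{M}{M^\star}\Big)^{1/4}-\frac{c}{qn}\Big]\mathrm{MSD}_0 .
$$

*(b) Let $\mathcal R$ denote expression (2), and let $\mathcal L\ge\log(en\delta/\nu)$. There is an absolute constant $c_1$ such that, if*

$$
c_1d\,\mathcal L\le M\le K\qquad\text{and}\qquad qn\ge c_1\frac{\delta^2}{\nu^2}\,\mathcal L\max\Big\{\frac KM,\mathcal L\Big\},
$$

*then*

$$
\mathcal R/c\le\mathrm{MSD}^\star(M)\le c\,\mathcal R+cD^2e^{-\mathcal L}.
$$

*Proof.* For (a), let $\epsilon=(M/M^\star)^{1/4}+1/(qn)$. We may assume $\epsilon\le1/4$, since the bound is otherwise trivial. Then $qn\ge1/\epsilon$ and $1\le M\le\epsilon^4M^\star\le\epsilon^4K$. Put $\varrho=\sigma_T^2/(\sigma_T^2+\zeta^2)$.

If $\varrho\ge1/(qn)$, then $M\le\epsilon^4K\varrho$. The second term in the bracket of Theorem 2 is then at most $c\epsilon^2/\mathrm{MSD}_0$, which gives the claim.

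If $\varrho<1/(qn)$, then $qnM\le\epsilon^4K$ and Theorem 3 applies. In this case $\varrho\le\epsilon$, so $\sigma_T^2\le3\epsilon(1-q)\zeta^2$, and the claim follows again.

For (b), the lower bound is Theorem 2 with a small fixed $\epsilon$; it is trivial when $\sigma=0$. For the upper bound, apply Theorem 1 with $\eta=e^{-\mathcal L/2}$, so that $M_0\le M/2$. Take $m=\lfloor M/18\rfloor$ and $\Lambda=\max\{K/m,2\mathcal L\}$, and use the better of the two algorithms. ∎

By Theorem 1(a), FedSGD attains the constant in part (a) after an exponentially decaying transient, while storing only its iterate. Part (b) shows that both entries of $M^\star$ are correct. The noise entry is tight within an absolute constant. The horizon entry is tight within logarithmic and conditioning factors.

## 3. Worked Examples

The following consequences are computed from Theorem 4. We report no simulations.

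First fix $M\ll K$ and a horizon long enough for part (b), and vary the number of local updates.

| Local updates | Order of $\nu^2qKn\cdot\mathrm{MSD}^\star$ | Attained by |
|---|---|---|
| $T\le\sigma^2/\zeta^2$ | $\sigma^2/T$ | FedSGD |
| $\sigma^2/\zeta^2\le T\le(K/M)\,\sigma^2/\zeta^2$ | $\zeta^2$ | FedSGD |
| $T\ge(K/M)\,\sigma^2/\zeta^2$ | $K\sigma^2/(MT)$ | roll call |

Local work first helps, then stops helping over a range of multiplicative width $K/M$, and then helps again. In the last regime, the reports are accurate enough that the server can discard most of them and count the rest evenly.

Next take $\sigma=0$ and small $q$. This is finite-sum minimization from about $N=qKn$ randomly drawn components with visible indices. For $K\ll N\ll K^2/M$, every algorithm has worst-case error at least $(1-o(1))\zeta^2/(\nu^2N)$, which is the error of SGD. For $M\le K$ large enough to hold the model, the error drops below any fixed inverse power of $N$ once $N$ exceeds $K^2/M$ by logarithmic and conditioning factors. In particular, improving on SGD within a polylogarithmic number of passes requires $K/\mathrm{polylog}(K)$ bits, even for a scalar model.

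## 4. Conclusion

We have determined how memory limits learning from randomly sampled agents. Well below the threshold $M^\star$, no use of momentum, control variates, sketches or local computation improves the worst-case error of FedSGD by a fixed percentage. Above it, a roll call is optimal within absolute constants, and memory trades evenly against local updates.

The results have three limits. They are informative only when the model takes far fewer than $K$ bits to store. The horizon at which the transition occurs is located only up to logarithmic and conditioning factors. Finally, the lower bounds require the receivers' total memory to be small, so fully decentralized networks in which every agent aggregates remain open.
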